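# Minimax Estimation of Isotropic Joint Densities Over Nonsequential Spatial Designs: A Logarithmic Barrier in the Plane

Claude

*Autonomous unpublished manuscript*

The joint density of two values of an isotropic random field describes nonlinear spatial dependence as a function of distance. We determine how accurately it can be estimated over an interval of distances when the $N$ sites may be placed anywhere, possibly at random, before sampling begins. The field is stationary and strongly mixing, and its densities of up to four values are bounded. At and near the distances of interest, the joint density has smoothness $\beta$ in the two values. In the plane, the minimax rate is $(\log N/N)^{\beta/(2\beta+1)}$ for pointwise loss and $(\log^2N/N)^{\beta/(2\beta+1)}$ for uniform loss. A randomized design attains these rates assuming only continuity in the distance, and no finite order of smoothness at those distances improves them. In dimension three and higher, one logarithm disappears, leaving the rates for a univariate density with independent data. We also find the exact pointwise rate for planar designs made of $k$ evenly spread layers. It is polynomially slower for every fixed $k$.

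KEY WORDS: Irregularly positioned spatial data; Isotropy; Joint probability density function; Minimax lower bound; Multilevel sampling; Non-Gaussian random field.

## 1. INTRODUCTION

For a non-Gaussian field, the covariance describes only part of the dependence between two sites. A full description is given by the joint density $f(x,y;r)$ of two values at distance $r$. Irregular sites seldom contain a pair at exactly this distance, so Lu and Tjøstheim (2014) smoothed over distances with a bandwidth $b$ and over values with a bandwidth $h$. Their isotropic theory gives a bias of order $b^2+h^2$ and a variance of order $(N^2bh^2)^{-1}$, subject to $Nhb\to0$. Formally, the error can then come within any diverging factor of $N^{-2/5}$. This suggests that a function of three variables may be almost as easy to estimate as a function of one.

Related work has mostly taken the sampling scheme as given. Hall and Patil (1994) and Matsuda and Yajima (2009) estimated covariances and spectra from random sites, and Kurisu (2018) treated regression in the framework of Lu and Tjøstheim. Hu and Dette (2026) gave upper bounds for spatial functional data that allow for pairs sharing a site. Minimax bounds for second-order quantities were obtained by Kartsioukas, Stoev, and Hsing (2023) for spectral densities, by Mastrilli (2025) for point processes, and by Marceca, Romero, and Speckbacher (2026) for Gaussian fields on the sphere. Diggle and Lophaven (2006) and Zimmerman (2006) studied the choice of sites in parametric models. We know of no earlier minimax rate for $f(x,y;r)$ in which the design is optimized together with the estimator.

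This article finds that rate for nonsequential designs that must serve an interval of distances, under the assumptions of Section 3. With two bounded derivatives in each variable near those distances, the optimal pointwise errors are as follows.

| Designs allowed | Optimal error |
|---|---|
| Plane, one evenly spread layer | $N^{-4/11}$ |
| Plane, $k$ evenly spread layers | $N^{-4k/(10k+1)}$ |
| Plane, unrestricted | $(\log N/N)^{2/5}$ |
| Dimension $d\ge3$, unrestricted | $N^{-2/5}$ |

The planar logarithm arises because each of about $\log N$ spatial scales can conceal a departure from independence, and every design undersamples one of them. It is distinct from the usual logarithm of uniform loss, which multiplies it.

Several of our tools are borrowed. The allocation of effort across scales follows multilevel Monte Carlo (Heinrich 2001; Giles 2008), and the pilot sample is in the spirit of double sampling (Neyman 1938). Fourier decay of the sphere underlies both the automatic smoothness of isotropic covariances (Schoenberg 1938) and the distance estimates of Falconer (1985). Our weights are frequency envelopes in the sense of Tao (2001). The lower bound combines the dead leaves model of Matheron (1968) with latent Gaussian fields, which Mastrilli (2025) also used for a lower bound.

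Section 2 introduces the risks and the estimator, and Section 3 lists the assumptions. Sections 4 and 5 give the rates in the plane and in higher dimensions. Section 6 treats designs with a bounded number of layers. All proofs are in Section 7.

## 2. METHODOLOGY

Let $\{Y(s):s\in\mathbb R^d\}$, $d\ge2$, be stationary, and let $(Y(s),Y(s'))$ have density $f(\cdot,\cdot\,;\|s-s'\|)$ for $s\neq s'$.

### 2.1 Framework of Optimal Designs

A *design* is a list of at most $N$ distinct sites, either deterministic or random and independent of the field. For a class $\mathcal F$ of fields and a fixed $(x,y)\in[0,1]^2$, define

$$\mathcal R_N(\mathcal F)=\inf\ \sup_{\mathcal F}\ \sup_{1\le r\le2}E|\hat f(x,y;r)-f(x,y;r)|,\qquad 
\mathcal R_N^\infty(\mathcal F)=\inf\ \sup_{\mathcal F}\ E\sup_{[0,1]^2\times[1,2]}|\hat f-f|.$$

Both infima run over all designs and all estimators.

### 2.2 Estimating One Scale

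Let $K$ be a bounded kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_h=h^{-1}K(\cdot/h)$.

Fix an integer $q\ge2$ and a smooth radial probability density $\chi$ supported in $\{\|s\|\le1/(4q)\}$. Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. Set

$$\chi_\ell=2^{d\ell}\chi(2^\ell\cdot),\qquad \Phi_\ell=\sum_{i=1}^q(-1)^{i+1}\binom qi\chi_\ell^{*i},\qquad W_\ell=\sigma_r*(\Phi_\ell-\Phi_{\ell-1})$$

for $\ell\ge0$, with $\Phi_{-1}=0$. Then $\sum_{\ell\le L}W_\ell=\sigma_r*\Phi_L$ is a distance kernel with bandwidth of order $2^{-L}$.

A *block of load* $\lambda\ge1$ is a ball $D$ of radius 4 containing independent uniform sites $S_1,\dots,S_m,S_1',\dots,S_m'$, where $m=\lceil\lambda/h\rceil$. Write $D_1,D_2$ for the concentric balls of radii 1 and 2, and $|\cdot|$ for volume. Put

$$X(s)=K_h(Y(s)-x)\,1\{s\in D_1\}/|D_1|,\qquad X'(s)=K_h(Y(s)-y).$$

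The contribution of scale $\ell$ is estimated by

$$\hat\theta_\ell=\frac{|D|^2}{m^2}\sum_{i,j=1}^mX(S_i)\,W_\ell(S_j'-S_i)\,X'(S_j'). \tag{2.1}$$

Sites in different blocks are drawn independently. Blocks are separated by a gap $\Delta$, specified in Section 3.

### 2.3 Combining the Scales in the Plane

For a large integer $n$, let

$$h=n^{-1/(2\beta)},\quad L=\lceil\log_2n\rceil,\quad \ell_0=\lceil5\log_2L\rceil,\quad J=L+\lceil\log_2(2L)\rceil.$$

For $0\le j\le J$, use $V_j$ blocks of load $2^j$, where $V_j=\lceil\ell_0n2^{-j}\rceil$ if $j\le\ell_0$ and $V_j=\lceil n2^{-j}\rceil$ otherwise.

Each block with $j>\ell_0$ also receives an independently drawn *pilot sample*. Draw $L^4$ independent centers $U$ uniformly from $D_2$. For each center and each $0\le\ell\le L$, draw two clusters of $\lceil1/h\rceil$ independent sites with density $\chi_\ell(\cdot-U)$. Let $\bar X_\ell^{(1)},\bar X_\ell^{(2)}$ be the cluster averages of $X$. For $1\le\ell\le L$, let $\hat a_\ell$ be the positive part of the average, over the centers, of

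$$|D_2|\,(\bar X_\ell^{(1)}-\bar X_{\ell-1}^{(1)})(\bar X_\ell^{(2)}-\bar X_{\ell-1}^{(2)}). \tag{2.2}$$

This measures the fluctuation of the block at scale $2^{-\ell}$. With $0/0=0$, define

$$w_\ell=\frac1L+\frac{\max_{1\le i\le L}2^{-|i-\ell|/2}\hat a_i}{\sum_{i=1}^L\hat a_i},\qquad j(\ell)=\lceil\ell+\log_2(2/w_\ell)\rceil. \tag{2.3}$$

A block of load $2^j$ reports

$$Z_j=\hat\theta_j\quad(j\le\ell_0),\qquad Z_j=\sum_{\ell_0<\ell\le L}\hat\theta_\ell\,1\{j(\ell)=j\}\quad(j>\ell_0).$$

Writing $\bar Z_j$ for the average of these $V_j$ reports, our estimator is

$$\hat f(x,y;r)=\sum_{j=0}^J\bar Z_j. \tag{2.4}$$

The pilot determines only which terms are used. All sites are drawn in advance, and none depends on $(x,y,r)$.

## 3. ASSUMPTIONS AND NOTATION

Fix $M>0$, $\beta>0$ and $\alpha\ge1/2$. Also fix a function $\psi\ge1$, nondecreasing in both arguments, and a function $\varphi\downarrow0$ with $\varphi(4)\ge1/4$. The $C^\beta$ norm is the usual Hölder norm: it bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the last one.

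*Assumption (I) (spatial process):*

(i) The field is strictly stationary, and its finite-dimensional laws depend measurably on the sites. If events $F,F'$ are determined by the field on finite sets $\mathcal S,\mathcal S'$, respectively, then
$$|P(F\cap F')-P(F)P(F')|\le\psi(\mathrm{Card}\,\mathcal S,\mathrm{Card}\,\mathcal S')\,\varphi(\mathrm{dist}(\mathcal S,\mathcal S')).$$

(ii) The values at any four or fewer distinct sites have a joint density bounded by $M$.

(iii) The two-site density $f(x,y;r)$ depends on the sites only through their distance $r$, and is continuous in $r\in[1/2,3]$.

*Assumption (II) (smoothness in the values):* For all $x,y$ and $r\in[1/2,3]$, the functions $f(\cdot,y;r)$ and $f(x,\cdot\,;r)$ have $C^\beta$ norm at most $M$.

*Assumption (III) (smoothness in the distance):* For all $x,y$, the function $f(x,y;\cdot)$ has $C^\alpha$ norm at most $M$ on $[1/2,3]$.

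Let $\mathcal F_\beta$ be the class satisfying (I) and (II), and $\mathcal F_{\beta,\alpha}$ the subclass also satisfying (III). When (III) is used, we take $2q>\alpha$.

The mixing condition has the form used by Lu and Tjøstheim (2014), but needs no rate of decay. The convention $\varphi(4)\ge1/4$ ensures that it holds for fields with dependence range 4. Part (ii) corresponds to their Assumption (I)(iii), and like theirs it entails a nugget effect. Smoothness is imposed only around the distances being estimated. This matters for the lower bounds, whose least favorable fields are rough at very short distances.

For a block design with $N$ sites, we take $\Delta\ge2$ so large that

$$\psi(N,N)\varphi(\Delta)\le N^{-C_0}, \tag{3.5}$$

where $C_0\ge7$ is a sufficiently large constant. The size of the sampling region is thus unrestricted, and our procedures use the parameters of the class.

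Positive constants $c,C$ may change from line to line. They never depend on $N$, $n$, $r$, the scales, the design, or the member of the class. A tilde denotes the Fourier transform.

## 4. MINIMAX RATES FOR THE JOINT DENSITY FUNCTION IN THE PLANE

### 4.1 Lower Bound

The first theorem applies to every design, regular or irregular.

**Theorem 1.** Let $d=2$, $\beta>0$ and $\alpha\ge1/2$. For all large $N$,

$$\mathcal R_N(\mathcal F_{\beta,\alpha})\ge c\Big(\frac{\log N}N\Big)^{\beta/(2\beta+1)},\qquad \mathcal R_N^\infty(\mathcal F_{\beta,\alpha})\ge c\Big(\frac{\log^2N}N\Big)^{\beta/(2\beta+1)}.$$

The fields used in the proof are fully rotation invariant, have finite dependence range, and have bounded joint densities of every order. Strengthening Assumption (I) in these directions therefore does not help.

### 4.2 Upper Bound

The matching bound does not need Assumption (III).

**Theorem 2.** Let $d=2$. The design of Section 2.3 has at most $Cn^{1+1/(2\beta)}\log n$ sites. Under Assumptions (I) and (II), the estimator (2.4) has mean squared error at most $C/n$ at every $(x,y,r)\in[0,1]^2\times[1,2]$. Moreover, for all large $N$,

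$$\mathcal R_N(\mathcal F_\beta)\le C\Big(\frac{\log N}N\Big)^{\beta/(2\beta+1)},\qquad \mathcal R_N^\infty(\mathcal F_\beta)\le C\Big(\frac{\log^2N}N\Big)^{\beta/(2\beta+1)}.$$

Since $\mathcal F_{\beta,\alpha}\subset\mathcal F_\beta$, Theorems 1 and 2 give the exact orders for both classes. The attaining design is randomized. We do not determine whether a deterministic design can match it, or whether sequential sampling can improve on it.

*Remark.* Theorem 1 shows that the diverging factor mentioned in Section 1 must be at least of order $(\log N)^{2/5}$ in any bound uniform over $\mathcal F_{2,2}$. We do not use the limit theorems of Lu and Tjøstheim (2014), because their isotropic design and bandwidth conditions conflict as printed. Their Assumption (II′) separates the sites by $c\delta_N$ and keeps a fixed fraction of them in a fixed disc, so $N\delta_N^2=O(1)$. Their (IV′)(iv) requires $Nb\delta_N^{-2}h^\vartheta\to0$ for an exponent $\vartheta<2$. Together these force $N^2bh^2\to0$, contrary to their (IV′)(iii).

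## 5. MINIMAX RATES IN HIGHER DIMENSIONS

When $d\ge3$, the Fourier transform of the sphere decays faster, and the costs of the scales form a convergent series.

**Theorem 3.** Let $d\ge3$, and let $\mathcal F$ be $\mathcal F_\beta$ or $\mathcal F_{\beta,\alpha}$. As $N\to\infty$,

$$\mathcal R_N(\mathcal F)\asymp N^{-\beta/(2\beta+1)},\qquad \mathcal R_N^\infty(\mathcal F)\asymp(\log N/N)^{\beta/(2\beta+1)}.$$

## 6. ISSUES OF DESIGN SELECTION

The design of Section 2.3 uses a growing number of sampling intensities. We now show that a bounded number cannot suffice.

Partition the plane into half-open unit grid squares $Q$. For a possibly random set of sites $\mathcal S$, let $N_Q$ be the number of its sites in $Q$, and put

$$\nu(\mathcal S)=E\,\mathrm{Card}\{Q:N_Q>0\},\qquad p(\mathcal S)=E\sum_QN_Q^2.$$

The Cauchy–Schwarz inequality gives $\nu p\ge(E\,\mathrm{Card}\,\mathcal S)^2$. Fix $B\ge81$, and call $\mathcal S$ an *even layer* if

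$$\nu(\mathcal S)\,p(\mathcal S)\le B\,(E\,\mathrm{Card}\,\mathcal S)^2. \tag{6.6}$$

For example, consider the scheme of Hall and Patil (1994) and Matsuda and Yajima (2009). Here $N$ independent points with density $f_U$ on $[0,1]^2$ are stretched along the axes by factors $A_1,A_2\ge1$. Then $\nu\le\min(N,4A_1A_2)$ and $p\le N+N^2\|f_U\|_\infty/(A_1A_2)$. So (6.6) holds for $B\ge1+4\|f_U\|_\infty$, whatever the balance between infill and domain expansion.

Let $\mathcal R_N^{(k)}$ be the risk $\mathcal R_N$ with the infimum restricted to unions of at most $k$ even layers.

**Theorem 4.** Let $d=2$, $\beta>0$ and $\alpha\ge1/2$. For fixed $k\ge1$ and $B\ge81$, as $N\to\infty$,

$$\mathcal R_N^{(k)}(\mathcal F_{\beta,\alpha})\asymp N^{-1/\{2+1/\beta+1/(2k\alpha)\}}.$$

In particular, when $\alpha=\beta=2$, no estimator has a worst-case rate better than $N^{-4/11}$ under the scheme just described with a bounded $f_U$.

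## 7. PROOFS OF THE MAIN THEOREMS

We use two standard testing bounds (Tsybakov 2009, theorems 2.2 and 2.5). Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 1.** Let $P_0,\dots,P_T$ have parameters at pairwise distance at least $\eta$. Suppose either that $T=1$ and $\mathrm{KL}(P_1,P_0)\le1/2$, or that $T\ge2$ and $\mathrm{KL}(P_t,P_0)\le(\log T)/10$ for all $t$. Then every estimator has expected error at least $c\eta$ under some $P_t$, where $c>0$ is absolute.

### 7.1 Proofs for Section 4.1

We first construct an isotropic covariance with a ridge of width $b$ and height $b^{1/2}$ at distance $r$.

**Lemma 2.** There are $b_0\in(0,1/4]$ and a continuous radial function $\Gamma$, with $\Gamma(0)=1$ and $\Gamma(s)=0$ for $\|s\|\ge2$, with the following property. For each $b\le b_0$ and $r\in[1,2]$, there is a smooth radial function $H$ such that:

(a) $H(s)=0$ unless $|\|s\|-r|\le b$, and its derivatives of order $j\ge0$ are bounded by $C_jb^{1/2-j}$;

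(b) $H(s)\ge cb^{1/2}$ when $\|s\|=r$;

(c) both functions $\Gamma(\cdot/b)\pm H$ are positive semidefinite.

*Proof.* Take a smooth radial $\eta\ge0$ supported in the unit disc, with $\eta(0)>0$, and put $u(s)=4\eta(2s)-\eta(s)$. Then $\int u=0$, while $I:=\int u(0,t)\,dt=\int\eta(0,t)\,dt>0$. Define

$$\Gamma(s)=e^{-\|s\|}\frac{(\eta*\eta)(s)}{(\eta*\eta)(0)},\qquad H(s)=c_0b^{-1/2}\int u\Big(\frac{s-z}b\Big)\sigma_r(dz).$$

A disc of radius $b$ has $\sigma_r$-measure at most $Cb$, which gives (a). For $s=(r,0)$, parametrize the circle by the angle $bt/r$. Then $H(s)=c_0b^{1/2}\{I+o(1)\}/(2\pi r)$ as $b\to0$, uniformly in $r$. This gives (b).

For (c), recall from Stein (1993, chap. VIII) that, for $r\in[1,2]$,

$$|\tilde\sigma_r(\omega)|\le C(1+\|\omega\|)^{-(d-1)/2}. \tag{7.7}$$

Since $\tilde u$ is a Schwartz function vanishing at zero,

$$|\tilde H(\omega)|\le Cc_0b^2\|b\omega\|^{-1/2}|\tilde u(b\omega)|\le Cc_0b^2(1+\|b\omega\|)^{-3}.$$

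On the other hand, $\tilde\Gamma$ is a positive multiple of the convolution of $(1+\|\omega\|^2)^{-3/2}$ with $\tilde\eta^2\ge0$. Hence $\tilde\Gamma(\omega)\ge c(1+\|\omega\|)^{-3}$. For a small fixed $c_0$ we obtain $|\tilde H(\omega)|\le b^2\tilde\Gamma(b\omega)$, and (c) follows by Fourier inversion. □

*Construction of the fields.* For small $\epsilon>0$ and a small constant $\delta>0$, let

$$h=\epsilon^{1/\beta},\qquad \epsilon^{1/\alpha}\le b\le b_0,\qquad \rho=\delta\epsilon b^{-1/2}. \tag{7.8}$$

Since $\alpha\ge1/2$, we have $\rho\le\delta$.

Choose a smooth density $f_0$, equal to a constant $2c_1>0$ on $[-1,2]$, such that $2\|f_0\|_\infty\le\min(1,M)$ and $f_0(x)f_0(y)$ satisfies (II) and (III) with $M/2$. A wide dilation of a smooth compactly supported density that is constant and positive near zero will do. Let $g$ be smooth and supported in $[-1,1]$, with $\int g=0$ and $|g|\le g(0)=c_1$.

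For pointwise loss, take $T=1$ and $\mathcal Z_1=\{x,y\}$, a singleton if $x=y$. For uniform loss, take $T=\lfloor1/(3h)\rfloor$ and $\mathcal Z_t=\{3th\}$. For $1\le t\le T$, put

$$g_t=\sum_{z\in\mathcal Z_t}g\{(\cdot-z)/h\},\qquad E_t=\mathcal Z_t+[-h,h].$$

For small $h$, all the intervals involved are disjoint.

Let discs of radius 2, called leaves, have centers and arrival times given by a unit Poisson process on $\mathbb R^2\times(0,\infty)$. A site is owned by the first leaf that covers it. Two sites at distance $v$ have the same owner with probability $\kappa(v)$, the ratio of the areas of the intersection and the union of the two discs of radius 2 about them. This function is smooth and positive on $(0,4)$.

Independently for each leaf and each $t\le T$, draw a sign $\tau_t$, and then a centered Gaussian field $G_t$ with covariance function

$$1\{s=0\}+\Gamma(s/b)+\tau_tH(s).$$

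Given all these variables, let the $Y(s)$ be independent with densities

$$f_0+\sum_{t=1}^T\mathrm{sgn}\{G_t(s)\}\,g_t,$$

where the $G_t$ are those of the owner of $s$. Under $P_0$, all the $\tau$'s are fair. Under $P_t$, the signs $\tau_t$ have mean $\rho$ and the others are fair.

These fields are stationary and isotropic, and their restrictions to sets more than 4 apart are independent. Their densities at $j$ sites are bounded by $(2\|f_0\|_\infty)^j$. For $v\ge1/2$, the two-site density under $P_0$ is $f_0(x')f_0(y')$. By the Gaussian arcsine formula, under $P_t$ it is

$$f_0(x')f_0(y')+\frac{2\rho}\pi\,\kappa(v)\arcsin\{H(v,0)/2\}\,g_t(x')g_t(y'). \tag{7.9}$$

By Lemma 2(a), for $v\in[1/2,3]$ the $j$th derivative of the second term is at most $C_j\delta\epsilon b^{-j}$ in $v$, and at most $C_j\delta\epsilon h^{-j}$ in $x'$ or $y'$. Its $C^\alpha$ and $C^\beta$ norms are therefore at most $C\delta$, by (7.8). So all the fields belong to $\mathcal F_{\beta,\alpha}$ when $\delta$ is small.

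By Lemma 2(b), the second term of (7.9) is at least $c\delta\epsilon$ when $v=r$ and $x',y'\in\mathcal Z_t$. The hypotheses are thus separated by $c\delta\epsilon$ in the relevant loss.

**Lemma 3.** For every design and every $b$ satisfying (7.8), there is an $r\in[1,2]$ such that the laws of the sites and observations satisfy

$$\max_{t}\mathrm{KL}(P_t,P_0)\le C\delta^2\epsilon^2\,\mathcal I(b),\qquad \mathcal I(b):=E\sum_Q\min(b^{-1},\,bh^2N_Q^2).$$

*Proof.* Fix $t$, and call a site *flagged* if its value lies in $E_t$. Since $\int g=0$, sites are flagged independently of each other and of all latent variables, with probability $\int_{E_t}f_0\le Ch$.

Consider the data consisting of the sites, their partition by owners, the flags, and the values of $G_t$ at flagged sites. Given these data, the observations have the same law under $P_0$ and $P_t$. Indeed, flagged observations involve only the revealed values of $G_t$, and unflagged ones involve only the fields $G_{t'}$, $t'\ne t$. By the data processing inequality, it suffices to bound the divergence for these data.

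Condition on the sites, the partition and the flags, whose law does not depend on the hypothesis. The leaves are then independent. For one leaf, let $p_\pm$ be the Gaussian densities of the revealed vector when $\tau_t=\pm1$, with covariance matrices $\Sigma_\pm$. Let $p^{(\rho)}=\{(1+\rho)p_++(1-\rho)p_-\}/2$. The divergence lies between the squared Hellinger distance and the chi-squared divergence, so

$$\begin{aligned}\mathrm{KL}(p^{(\rho)},p^{(0)})&\le\frac{\rho^2}2\int\frac{(p_+-p_-)^2}{p_++p_-}\le\rho^2\min\Big\{1,\int(\sqrt{p_+}-\sqrt{p_-})^2\Big\}\\&\le\rho^2\min\{1,\mathrm{KL}(p_+,p_-)\}.\end{aligned}$$

By Lemma 2(c), all eigenvalues of $\Sigma_\pm$ are at least one. Therefore, with $\|\cdot\|_F$ the Frobenius norm,

$$\mathrm{KL}(p_+,p_-)+\mathrm{KL}(p_-,p_+)=\tfrac12\big\|\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_+^{-1/2}\big\|_F^2\le2\sum H(s_i-s_j)^2.$$

The sum is over flagged sites of the leaf. Its diagonal terms vanish because $H(0)=0$.

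Now sum over leaves $\mathcal L$ and apply Jensen's inequality to the flags:

$$\max_t\mathrm{KL}(P_t,P_0)\le C\rho^2E\sum_{\mathcal L}\min\Big\{1,\ h^2\sum_{s_i,s_j\text{ owned by }\mathcal L}H(s_i-s_j)^2\Big\}.$$

For each fixed $s$, Lemma 2(a) gives $\int_1^2H(s)^2dr\le Cb^2$. Averaging over $r$ and using Jensen's inequality again, we find an $r$ for which the right side is at most

$$C\rho^2E\sum_{\mathcal L}\min(1,h^2b^2N_{\mathcal L}^2),$$

where $N_{\mathcal L}$ is the number of sites owned by $\mathcal L$.

It remains to pass from leaves to squares. A leaf meets at most 25 squares, so its term is at most $25\sum_Q\min(1,h^2b^2N_Q^2)$, summed over the squares in which it owns a point. Among the successive leaves meeting a given $Q$, each has its center in $Q$ with probability at least $1/25$, independently, and the first such leaf covers $Q$. The expected number of leaves owning a point of $Q$ is thus at most 25. The leaves are independent of the design, and $\rho^2=\delta^2\epsilon^2/b$, so the lemma follows. □

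*Proof of Theorem 1.* For $z\ge0$, the sum of $\min(b^{-1},bz^2)$ over all dyadic $b$ is at most $4z$. Hence the sum of $\mathcal I(b)$ over dyadic $b$ is at most $4hN$. At least $c\log(1/\epsilon)$ dyadic values satisfy (7.8). For one of them, and the corresponding $r$, Lemma 3 gives

$$\max_t\mathrm{KL}(P_t,P_0)\le C\delta^2N\epsilon^{2+1/\beta}/\log(1/\epsilon).$$

For pointwise loss, take $\epsilon=(\log N/N)^{\beta/(2\beta+1)}$, so that the bound is at most $C\delta^2$. For uniform loss, take $\epsilon=(\log^2N/N)^{\beta/(2\beta+1)}$, so that it is at most $C\delta^2\log T$. In both cases Lemma 1 applies for a small fixed $\delta$. □

### 7.2 Proofs for Section 4.2

Lemmas 4 and 5 hold for all $d\ge2$. Put $\gamma=1/2$ if $d=2$, and $\gamma=1$ if $d\ge3$.

*Bounds on the kernels.* The function $W_\ell$ is supported within distance $\min(1/4,2^{-\ell-1})$ of the sphere of radius $r$, and $|W_\ell|\le C2^\ell$. Also, $\tilde\Phi_\ell=1-(1-\tilde\chi_\ell)^q$. Factor the difference of $q$th powers, and use $q\ge2$, (7.7), and $|1-\tilde\chi_\ell(\omega)|\le C\min(1,2^{-\ell}\|\omega\|)$. For $\ell\ge1$, this gives

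$$|\tilde W_\ell(\omega)|\le C\|\omega\|^{-\gamma}\min(1,2^{-\ell}\|\omega\|)\,|\tilde\chi_\ell(\omega)-\tilde\chi_{\ell-1}(\omega)|. \tag{7.10}$$

Consequently, for $\ell\ge0$,

$$\|W_\ell\|_1\le C,\quad \|W_\ell\|_2^2\le C2^\ell,\quad \|\tilde W_\ell\|_\infty\le C2^{-\gamma\ell},\quad \|W_\ell*F\|_4^2\le C2^{-\gamma\ell}\|F\|_4^2. \tag{7.11}$$

The last bound follows from the first and third by Riesz–Thorin interpolation between $L^\infty$ and $L^2$.

*Conditional independence within a block.* Let $S_1,S_2,\dots$ be independent and uniform on $D$. The pairs $(S_i,Y(S_i))$ are exchangeable. By de Finetti's theorem (Kallenberg 2002, theorem 11.10), they are conditionally iid given a random probability measure $\Pi$. By the law of large numbers, the first marginal of $\Pi$ is almost surely uniform, so

$$\Pi(ds,dz)=|D|^{-1}ds\,\pi_s(dz)$$

for a jointly measurable random kernel $\pi$. It follows that $(Y(s_1),\dots,Y(s_j))$ has law $E(\pi_{s_1}\otimes\dots\otimes\pi_{s_j})$ for almost every $(s_1,\dots,s_j)\in D^j$.

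The sites of a block, including the pilot sites, have a joint Lebesgue density. In computing the law of a block statistic, we may therefore take the sites independent of $\Pi$, and the observations conditionally independent with laws $\pi_s$. By stationarity, the same representation serves for every block.

Let $\xi(s)$ and $\xi'(s)$ be the means of $X(s)$ and $X'(s)$ under $\pi_s$, and let

$$\zeta(s)=\int\{|K_h(z-x)|+|K_h(z-y)|\}\,\pi_s(dz).$$

Set all three functions to zero outside $D$. Then $|\xi|,|\xi'|\le C\zeta$, and the second moments of $X(s),X'(s)$ under $\pi_s$ are at most $C\zeta(s)/h$. Put

$$A=1+\|\zeta\|_4^2,\qquad \theta_\ell=E(\hat\theta_\ell\mid\Pi)=\int\xi\,(W_\ell*\xi'),\qquad \mu_\ell=E\theta_\ell.$$

**Lemma 4.** Under Assumption (I), $EA^2\le C$ and $|\theta_\ell|\le CA2^{-\gamma\ell}$. In a block of load $\lambda$,

$$\mathrm{var}(\hat\theta_\ell\mid\Pi)\le CA^2(2^{-\gamma\ell}\lambda^{-1}+2^\ell\lambda^{-2}), \tag{7.12}$$

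$$E\hat\theta_\ell^2\le C(4^{-\gamma\ell}+2^\ell\lambda^{-2}). \tag{7.13}$$

*Proof.* By (I)(ii), $E\prod_{i=1}^4\zeta(s_i)\le16M\|K\|_1^4$ almost everywhere. The average of $\zeta$ over any ball thus has fourth moment at most this constant. Shrinking the balls, Lebesgue's differentiation theorem and Fatou's lemma give $E\|\zeta\|_4^4\le C$.

The bound on $\theta_\ell$ follows from Plancherel's identity, (7.11), and $\|\zeta\|_2\le C\|\zeta\|_4$.

Given $\Pi$, (2.1) is a two-sample U-statistic, so its variance is at most

$$\frac C{mh}\int\zeta\,\{(W_\ell*\xi)^2+(W_\ell*\xi')^2\}+\frac C{(mh)^2}\int\zeta\,(W_\ell^2*\zeta).$$

By (7.11) and the inequalities of Cauchy–Schwarz and Young, the two integrals are at most $C2^{-\gamma\ell}\|\zeta\|_2\|\zeta\|_4^2$ and $C2^\ell\|\zeta\|_2^2$. This proves (7.12). Finally, (7.13) follows because $2^{-\gamma\ell}\lambda^{-1}\le4^{-\gamma\ell}+\lambda^{-2}$. □

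**Lemma 5.** Under (I) and (II), for every $L\ge0$,

$$\Big|\sum_{\ell\le L}\mu_\ell-f(x,y;r)\Big|\le C(h^\beta+2^{-\gamma L}).$$

If (III) also holds, $\gamma$ may be replaced by $\alpha$.

*Proof.* Let $f_h(v)=\iint K_h(z-x)K_h(z'-y)f(z,z';v)\,dz\,dz'$. Taylor expansion in one value at a time gives $|f_h(r)-f(x,y;r)|\le Ch^\beta$. For $s\in D_1$, the support of $W_\ell(\cdot-s)$ lies in $D$. Hence

$$\sum_{\ell\le L}\mu_\ell=\iint f_h(\|s\|)\,\Phi_L(s-rz)\,ds\,\sigma_1(dz). \tag{7.14}$$

Since $f_h$ is continuous on $[1/2,3]$, this tends to $f_h(r)$ as $L\to\infty$. Lemma 4 gives $\sum_{\ell>L}|\mu_\ell|\le C2^{-\gamma L}$, which proves the first claim.

Under (III), $s\mapsto f_h(\|s\|)$ has bounded $C^\alpha$ norm on $\{3/4\le\|s\|\le9/4\}$. Since $1-\tilde\Phi_0(\omega)=O(\|\omega\|^{2q})$, the moments of $\Phi_0$ of orders $1,\dots,2q-1$ vanish. Taylor expansion about $rz$ in (7.14) proves the second claim. □

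*Dependence between blocks.* In all our designs, $N\ge n/h$ and $2^L\le2n$, so every block statistic is bounded by $CN^2$. The covariance of two bounded variables is at most four times the product of their bounds and their strong mixing coefficient (Ibragimov and Linnik 1971, theorem 17.2.1). Apply this given the sites. The conditional means of different blocks are independent, so by (3.5) the covariances between blocks total at most $CN^{6-C_0}\le C/n$. We omit them from the variance calculations below.

Now let $d=2$. The next lemma shows that the scales share a common bound on their fluctuations, and that the pilot finds each scale's share. For $\ell\ge1$, put

$$\Lambda_\ell(\omega)=\min(2^{-\ell}\|\omega\|,\,2^\ell/\|\omega\|),\qquad a_\ell=\|(\chi_\ell-\chi_{\ell-1})*\xi\|_2^2,\qquad a_\ell'=\int\Lambda_\ell\,|\tilde\xi'|^2.$$

**Lemma 6.** Under Assumption (I),

$$\theta_\ell^2\le C2^{-\ell}a_\ell a_\ell',\qquad \sum_{\ell\ge1}(a_\ell+a_\ell')\le CA,\qquad E\Big(\max_{1\le\ell\le L}\frac{a_\ell}{w_\ell}\,\Big|\,\Pi\Big)\le CA.$$

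*Proof.* The first bound follows from Plancherel's identity, (7.10) and Cauchy–Schwarz, because $\|\omega\|^{-1}\min(1,2^{-\ell}\|\omega\|)^2=2^{-\ell}\Lambda_\ell(\omega)$. The second follows from $\sum_\ell\Lambda_\ell\le4$ and $|\tilde\chi_\ell-\tilde\chi_{\ell-1}|\le C\Lambda_\ell\le C$.

For the third, condition on $\Pi$ and a center $U$. The two differences in (2.2) are independent. Each has mean $\{(\chi_\ell-\chi_{\ell-1})*\xi\}(U)$ and variance at most $C\{(\chi_\ell+\chi_{\ell-1})*\zeta\}(U)$. The mean vanishes outside $D_2$.

Integrating over $U$ and using Young's inequality, we see that (2.2) has conditional mean $a_\ell$ and conditional second moment at most $C(\|\zeta\|_4^4+\|\zeta\|_2^2)\le CA^2$. There are $L^4$ centers, and taking the positive part does not increase the error. Thus $\mathcal E:=\sum_{\ell=1}^L|\hat a_\ell-a_\ell|$ satisfies $E(\mathcal E\mid\Pi)\le CA/L$.

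Finally, $w_\ell\ge1/L$ and $w_\ell\sum_i\hat a_i\ge\hat a_\ell$, so

$$\frac{a_\ell}{w_\ell}\le\sum_i\hat a_i+L\mathcal E\le\sum_ia_i+(L+1)\mathcal E.$$

Taking the maximum over $\ell$ and then conditional expectations completes the proof. □

*Proof of Theorem 2.* We treat the cost, the bias, the variance, and uniform loss in turn.

*Step 1 (cost).* A pilot has at most $CL^5/h$ sites, which is at most $C2^j/h$ when $j>\ell_0$. The total number of sites is therefore at most

$$\frac Ch\sum_{j\le J}2^jV_j\le\frac Ch(\ell_0^2n+Jn+2^J)\le Cn^{1+1/(2\beta)}\log n.$$

*Step 2 (bias).* By (2.3), $1/L\le w_\ell\le2$, so $\ell\le j(\ell)\le J$. The pair consisting of $\Pi$ and the pilot has the same law for all $j>\ell_0$. Given $\Pi$, the pilot is independent of the main sample. Hence

$$\sum_{j>\ell_0}EZ_j=\sum_{\ell_0<\ell\le L}\ \sum_{\ell_0<j\le J}E\big[\theta_\ell1\{j(\ell)=j\}\big]=\sum_{\ell_0<\ell\le L}\mu_\ell.$$

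Thus $E\hat f=\sum_{\ell\le L}\mu_\ell$, and the bias is at most $Cn^{-1/2}$ by Lemma 5.

*Step 3 (variance).* For $j\le\ell_0$, (7.13) gives $EZ_j^2\le C2^{-j}$. These blocks contribute at most $C(\ell_0+1)/(\ell_0n)\le C/n$.

For the other blocks, (2.3) implies $\sum_\ell w_\ell\le7$ and $w_{\ell+1}\le\sqrt2\,w_\ell$. So $\ell+\log_2(2/w_\ell)$ increases by at least $1/2$ at each step, and at most two indices $\ell$ share a value of $j(\ell)$. Also, $2/w_\ell\le2^{j-\ell}\le4/w_\ell$ when $j(\ell)=j$. By (7.12) and Lemma 6,

$$2^jE(Z_j^2\mid\Pi,\text{pilot})\le C\sum_{\ell_0<\ell\le L}1\{j(\ell)=j\}\Big\{\frac{a_\ell a_\ell'}{w_\ell}+A^2(2^{-\ell/2}+w_\ell)\Big\}.$$

Take expectations and sum over $j$, again using the common law of $\Pi$ and the pilot. Lemmas 4 and 6 give

$$\sum_{j>\ell_0}2^jEZ_j^2\le CE\Big(A\max_\ell\frac{a_\ell}{w_\ell}+A^2\Big)\le CEA^2\le C.$$

Since $V_j\ge n2^{-j}$, these blocks also contribute at most $C/n$. The mean squared error is therefore at most $C/n$. Taking the largest $n$ allowed by Step 1 proves the bound on $\mathcal R_N$.

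*Step 4 (uniform loss).* Repeat the design an odd number $R$ of times, with all blocks separated as in (3.5). Take the median of the $R$ estimates and truncate it to $[0,M]$.

At a fixed point, each estimate errs by more than $C_1n^{-1/2}$ with probability at most $1/16$, for a large constant $C_1$. Apply (I)(i) repeatedly given the sites, and then use the independence of the sites across repetitions. Any specified $(R+1)/2$ estimates all have such an error with probability at most $4^{-R}+RN^{-C_0}$. Hence the median has such an error with probability at most

$$2^{-R}+R2^RN^{-C_0}. \tag{7.15}$$

By (II), $f$ is uniformly Hölder continuous in $(x,y)$. By Lemma 5, it is within $Cn^{-1/2}$ of (7.14), whose Lipschitz constant in $r$ is at most $C\|\nabla\Phi_L\|_1\le Cn$. We can therefore divide $[0,1]^2\times[1,2]$ into at most $n^{C_2}$ fixed cells, on each of which $f$ oscillates by at most $Cn^{-1/2}$.

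On each cell, use the median computed at one of its points. Take $R$ to be the smallest odd integer exceeding $(C_2+1)\log_2n$, and take $C_0$ large. By (7.15) and a union bound, the expected uniform error is at most $Cn^{-1/2}$. The design has at most $Cn^{1+1/(2\beta)}\log^2n$ sites, which proves the bound on $\mathcal R_N^\infty$. □

### 7.3 Proofs for Section 5

*Proof of Theorem 3.* For the upper bounds, let $h=n^{-1/(2\beta)}$ and $L=\lceil(\log_2n)/2\rceil$. For each $\ell\le L$, average $\hat\theta_\ell$ over $\lceil n2^{-7\ell/4}\rceil$ blocks of load $2^{3\ell/2}$, and add these averages.

Now $\gamma=1$, so (7.13) gives $E\hat\theta_\ell^2\le C4^{-\ell}$. The variance is at most $Cn^{-1}\sum_\ell2^{-\ell/4}\le C/n$, and the bias is at most $Cn^{-1/2}$ by Lemma 5. The number of sites is at most

$$\frac Ch\sum_{\ell\le L}(n2^{-\ell/4}+2^{3\ell/2})\le Cn^{1+1/(2\beta)}.$$

This gives the pointwise bound. Step 4 above gives the uniform bound, with the number of sites multiplied by $C\log n$.

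For the lower bounds, take $f_0$, $g_t$ and $h=\epsilon^{1/\beta}$ as in Section 7.1. Use fields of independent values with marginal density $f_0$ or $f_0+\delta\epsilon g_t$. For small $\delta$ they belong to $\mathcal F_{\beta,\alpha}$, and their joint densities are separated by $c\delta\epsilon$. Under any design, the divergences are at most $C\delta^2N\epsilon^2h$. Apply Lemma 1 with $\epsilon=N^{-\beta/(2\beta+1)}$ and $\epsilon=(\log N/N)^{\beta/(2\beta+1)}$, respectively. □

### 7.4 Proofs for Section 6

*Proof of Theorem 4.* Constants may now depend on $k$ and $B$.

For the lower bound, let the layers have parameters $\nu_i,p_i$, discarding any that are almost surely empty. Put $b_i=h^{-1}(\nu_i/p_i)^{1/2}$. In each square, the squared count is at most $k$ times the sum of the squared counts of the layers. Thus, by (6.6),

$$\mathcal I(b)\le k\sum_i\min(\nu_i/b,\,bh^2p_i)\le k\sqrt B\,Nh\sum_i\min(b_i/b,\,b/b_i).$$

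Under (7.8), $\log b$ ranges over a closed interval of length $l=\log(b_0\epsilon^{-1/\alpha})$. This interval cannot be covered by $k$ open intervals of length $l/k$. Hence some admissible $b$ has $|\log b-\log b_i|\ge l/(2k)$ for all $i$. For this $b$, Lemma 3 gives

$$\mathrm{KL}(P_1,P_0)\le C\delta^2N\epsilon^{2+1/\beta+1/(2k\alpha)}.$$

Take $\epsilon$ equal to the claimed rate and apply Lemma 1.

For the upper bound, let $h=n^{-1/(2\beta)}$ and $L=\lceil(\log_2n)/(2\alpha)\rceil$, so that $2^L\le2n$. For $1\le i\le k$, let layer $i$ consist of $\lceil n2^{-(i-1)L/k}\rceil$ blocks of load $2^{(i-1/2)L/k}$. Its blocks have equal numbers of sites, each meets at most 81 squares, and no square meets two blocks. So the layer is even.

Each block in layer $i$ reports the sum of $\hat\theta_\ell$ over $(i-1)L/k<\ell\le iL/k$, with $\ell=0$ included when $i=1$. By (7.13) and Minkowski's inequality, the root mean square of a report is at most

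$$C\big\{2^{-(i-1)L/(2k)}+2^{iL/(2k)-(i-1/2)L/k}\big\}\le C2^{-(i-1)L/(2k)}.$$

The sum of the $k$ layer averages therefore has variance at most $C/n$. Its bias is at most $Cn^{-1/2}$ by the second part of Lemma 5. The number of sites is at most

$$Cn2^{L/(2k)}/h\le Cn^{1+1/(2\beta)+1/(4k\alpha)}.$$

Taking the largest admissible $n$ completes the proof. □
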